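\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Two-sided uniform in time truncation bounds and an approximation criterion for inhomogeneous Markov chains with returns to the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider a continuous-time Markov chain on the non-negative integers whose intensities are bounded and otherwise depend on time and state in an arbitrary way. It is truncated by sending to the origin every jump beyond a level $N$, and both chains have the same initial distribution. Let $\Delta_N$ be the supremum over time of the probability that the original chain has been above $N$ since its last visit to the origin. Let $c_N$ be the infimum over time of the probability that the truncated chain, started at the origin, is found there. We prove that if $c_N>0$, then the uniform in time $l_1$-error lies between $2c_N\Delta_N$ and $\bigl(2+\frac14(c_N^{-1}-c_N)^2\bigr)\Delta_N$. No ergodicity is assumed, and both constants are best possible for every $c_N\in(0,1)$. For a chain started at the origin, with the origin accessible from each state uniformly in time, it follows that these truncations converge uniformly in time if and only if the distributions of the chain are tight. For a periodic queue with mass arrivals and catastrophe rates $b(t)/n$ we find the exact load at which uniform approximation becomes impossible, and the order of the error in overload below that load.

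\section{Introduction}

The object of this paper is an inhomogeneous continuous-time Markov chain $X(t)$, $t\ge0$, on $\X=\{0,1,2,\dots\}$ with bounded intensities. The state $0$ is called the origin. No pattern of transitions is prescribed, so that, after a numbering of the states, queueing networks with bounded time-varying rates are included. The guiding special case is the class studied by Zeifman, Korotysheva, Satin, Razumchik, Korolev and Shorgin \cite{src}, which we denote by $\mathcal B$. A process of this class jumps from $0$ to $i\ge1$ with intensity $r_i(t)$, and from $i\ge1$ to $i+1$, $i-1$ and $0$ with intensities $\lambda_i(t)$, $\mu_i(t)$ and $\beta_i(t)$.

Such processes describe queues with catastrophes and with mass arrivals when empty, see \cite{cr,src,z20}. To compute their characteristics one replaces $X(t)$ by a chain on $\X_N=\{0,\dots,N\}$. On a bounded time interval this is harmless. For the limiting characteristics the error has to be small at all times simultaneously, and one wants to know when this is possible and how large the error really is.

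Uniform in time truncation bounds were obtained for birth and death processes in \cite{z14}, for further classes of chains in \cite{z17}, and for the class $\mathcal B$ in \cite{src}. The method is to integrate the defect of the truncated system against an exponential bound on the rate of convergence. The perturbation bounds surveyed in \cite{zks} are built in the same way. In \cite{src} this requires exponential decay of $\exp(-\int_s^t\beta_*)$, where $\beta_*(t)=\inf_i\beta_i(t)$, and a similar condition in a weighted norm. The resulting conditions are only sufficient and the bounds are one-sided. The authors of \cite{src} note that their bounds deteriorate as the arrival rate grows, and they ask for the boundary values of this rate and for methods suited to high load.

More is known for homogeneous chains. If overflowing jumps are sent to a fixed state, positive recurrence suffices for convergence of the stationary distributions, while other truncations may fail \cite{wolf,gs,igl}. Glynn and Zheng \cite{gz} proved that convergence of the stationary distributions implies convergence uniformly in time. Kalashnikov \cite{kal} used regeneration to bound the error of finite approximations. These arguments rest on a stationary distribution or on identically distributed cycles, and an inhomogeneous chain has neither.

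Here we show that the truncation error can be determined without any information on the rate of convergence. Send all jumps beyond $N$ to the origin, let $\varepsilon_N$ be the supremum over time of the $l_1$-error, and let $\Delta_N$ and $c_N$ be as in the abstract. Our main result, Theorem~\ref{t2}, states that if $c_N>0$, then
\begin{equation}\label{main}
2c_N\Delta_N\le\varepsilon_N\le\kappa(c_N)\Delta_N,
\qquad \kappa(x)=2+\frac14\Bigl(\frac1x-x\Bigr)^2 .
\end{equation}
The constants depend on nothing but $c_N$, a characteristic of the finite chain. Both are best possible, already within the class $\mathcal B$ (Theorem~\ref{t4}).

Suppose that the chain starts at the origin and that the origin is accessible from each state uniformly in time. Then (\ref{main}) leads to a criterion: $\varepsilon_N\to0$ if and only if the distributions of $X(t)$ are tight (Theorem~\ref{t3}). Tightness is necessary for any uniform approximation by distributions on $\X_N$. So for these chains the return to the origin succeeds whenever any truncation does. The truncation of \cite{src}, which suppresses the overflowing jumps, does not have this property, and we determine when it converges. We also answer the question of \cite{src} on the arrival rate, for periodic $M_t/M_t/S$ queues with two kinds of catastrophes. If $\beta_*$ has a positive mean, there is no boundary. If $\beta_n(t)=b(t)/n$ and the arriving groups have finite mean, the boundary is $\bar\lambda=S\bar\mu+\bar b$, where bars denote means over the period.

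The proof combines an exact formula for the error with a bound on the variation in time of solutions of the backward Kolmogorov system. The latter comes from the monotonicity of a sum of pairwise distances. Potentials of this kind were used for finite systems with balanced transitions by Braverman, Rao, Raz and Yehudayoff \cite{brry} and by Hendrickx and Tsitsiklis \cite{ht}. Their probabilistic counterpart is the coupling of two independent copies, as in Pitman \cite{pit}. The same bound yields ergodicity estimates, which we give first.

Section~2 fixes the notation and contains the variation bound. Sections~3 and~4 treat ergodicity and truncation. Section~5 contains the extremal chains and the queueing examples, and Section~6 lists what remains open. Each statement is placed after the argument that proves it.

\section{Description of the process}

Let $Q(t)=(q_{ij}(t))$ be the intensity matrix of $X(t)$. Its entries are measurable, its rows sum to zero, and throughout the paper
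\begin{equation}\label{L}
|q_{ii}(t)|\le L<\infty\qquad\text{for all $i$ and $t$.}
\end{equation}
The column vector ${\bf p}(t)$ of state probabilities solves ${\bf p}'=A(t){\bf p}$, where $A=Q^T$. This is an equation with a bounded operator in $l_1$, see \cite{dk}. Differential equations are understood to hold almost everywhere.

We write $p_{ij}(s,t)$ for the transition probabilities and $\Prob_{s,i}$, $\E_{s,i}$ for probability and expectation given $X(s)=i$. Further, $\|\cdot\|$ is the $l_1$-norm, ${\bf e}_j$ is the $j$-th unit vector, and $\langle f,{\bf p}\rangle=\sum_if_ip_i$. For two probability vectors,
\begin{equation}\label{dual}
\|{\bf p}-{\bf p}^*\|=2\sup_{0\le f\le1}\langle f,{\bf p}-{\bf p}^*\rangle .
\end{equation}
The relation $x_N\asymp y_N$ means that $C^{-1}y_N\le x_N\le Cy_N$ for some $C$ and all large $N$. Put
\[
\tau_s=\inf\{t\ge s:X(t)=0\},\qquad c=\inf_{t\ge0}p_{00}(0,t).
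\]

The chain is \emph{weakly ergodic} if $\|{\bf p}^*(t)-{\bf p}^{**}(t)\|\to0$ for any two initial distributions. The Cauchy operator of the forward system is invertible in $l_1$ and preserves the sum of coordinates, so it does not matter whether the initial time is $0$ or any other $s$.

We now derive the variation bound. Let $X(0)=0$. Fix $t$ and a bounded vector $f$, and put
\begin{equation}\label{h}
h_i(s)=\sum_jp_{ij}(s,t)f_j,\qquad 0\le s\le t .
\end{equation}
Then $h(t)=f$ and $h_i'=-\sum_{j\ne i}q_{ij}(h_j-h_i)$. Consider
\[
G(s)=\frac12\sum_{i,k}p_i(s)p_k(s)\,|h_i(s)-h_k(s)| .
\]
Every term is absolutely continuous, and by (\ref{L}) the sum of the absolute values of their derivatives is bounded. Hence the series can be differentiated term by term. For an absolutely continuous function $g$ one has $|g|'=\sgn(g)g'$ almost everywhere, with $\sgn0=0$. Using the symmetry in $i,k$ and then the two Kolmogorov systems, we get
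\begin{align*}
G'&=\sum_{i,k}p_i'p_k|h_i-h_k|+\sum_{i,k}p_ip_k\sgn(h_i-h_k)\,h_i'\\
&=\sum_{i,k}\sum_{j\ne i}p_ip_kq_{ij}\Bigl[|h_j-h_k|-|h_i-h_k|-\sgn(h_i-h_k)(h_j-h_i)\Bigr].
\end{align*}
Each bracket is non-negative, because the absolute value is convex. For $i=k=0$ it equals $|h_j-h_0|$. Keeping only these terms gives
\[
G'\ge p_0^2\sum_{j\ge1}q_{0j}|h_j-h_0|\ge p_0^2\,|h_0'| .
\]
Clearly $G(0)=0$. Let $m=h_0(0)=\langle f,{\bf p}(t)\rangle$. If $f\ge0$, then $G(t)\le m$, since $|x-y|\le x+y$ for $x,y\ge0$. If $0\le f\le1$, then $G(t)\le m(1-m)$, since $|x-y|\le x+y-2xy$ on $[0,1]^2$. We have proved the following lemma, which applies to finite chains as well.

\begin{lemma}\label{l1}
The function $G$ is non-decreasing, $G(0)=0$ and $c^2|h_0'|\le G'$. Moreover, with $m=h_0(0)$,
\[
c^2\int_0^t|h_0'(s)|\,ds\le G(t)\le
\begin{cases} m,&\text{if } f\ge0,\\ m(1-m),&\text{if } 0\le f\le1.\end{cases}
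\]
\end{lemma}

\section{Ergodicity bounds}

Let $c>0$ and $0\le f\le1$. Then $G\le\frac14$ on $[0,t]$. Extend $G$ to $(t,\infty]$ by the value $\frac14+c^2$, so that it remains non-decreasing. By the strong Markov property, for $s\le t$,
\[
h_i(s)=\E_{s,i}\bigl[h_0(\tau_s);\ \tau_s\le t\bigr]+\E_{s,i}\bigl[f_{X(t)};\ \tau_s>t\bigr].
\]
On the first event, $|h_0(\tau_s)-h_0(s)|\le c^{-2}(G(\tau_s)-G(s))$ by Lemma~\ref{l1}. On the second, $|f_{X(t)}-h_0(s)|\le1\le c^{-2}(G(\tau_s)-G(s))$. Therefore
\begin{equation}\label{hi}
|h_i(s)-h_0(s)|\le c^{-2}\bigl(\E_{s,i}G(\tau_s)-G(s)\bigr).
\end{equation}
The triangle inequality gives $G(s)\le\sum_ip_i(s)|h_i(s)-h_0(s)|$. Together with (\ref{hi}) this yields
\begin{equation}\label{ren}
G(s)\le\rho\,\E_{0,0}G(\tau_s),\qquad s\le t,\qquad \rho=\frac1{1+c^2}<1 .
\end{equation}
Let ${\bf p}^*(t)$ be the distribution of a copy of the chain with any initial distribution, and let $\tau^*$ be the time of its first visit to the origin. Then (\ref{hi}) with $s=0$ gives
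\begin{equation}\label{diff}
|\langle f,{\bf p}^*(t)-{\bf p}(t)\rangle|\le c^{-2}\,\E\,G(\tau^*).
\end{equation}

Suppose that $\Prob_{s,i}(\tau_s<\infty)=1$ for all $s$ and $i$. For finite $s$ put $g(s)=\limsup_{t\to\infty}\sup_fG(s)$. This function is non-decreasing and at most $\frac14$. By (\ref{ren}) and Fatou's lemma $g(s)\le\rho\sup g$, so $g=0$. Now (\ref{diff}), (\ref{dual}) and dominated convergence show that the chain is weakly ergodic.

Conversely, weak ergodicity gives $\liminf_tp_{i0}(s,t)\ge c$, and hence $\Prob_{s,i}(\tau_s<\infty)\ge c$ for all $s$ and $i$. The conditional probability of $\{\tau_s<\infty\}$ given the path up to time $t$ is then always at least $c$. As $t\to\infty$ it converges almost surely to the indicator of this event, so the event has probability one.

To obtain a rate, put
\[
\alpha(x)=\sup_{s\ge0}\Prob_{0,0}(\tau_s-s>x),\qquad x\ge0 .
\]
This function is non-increasing and right-continuous. Take $[0,\infty]$-valued variables $\xi_1,\xi_2,\dots$ with $\Prob(\xi_k>x)=\alpha(x)$, and an integer $\nu\ge0$ with $\Prob(\nu\ge n)=\rho^n$. Let all of them and $\tau^*$ be independent, and write $\Xi_n=\xi_1+\dots+\xi_n$. As $G$ is non-decreasing, (\ref{ren}) implies $G(s)\le\rho\,\E\,G(s+\xi_1)$ for $s\le t$. Iterating up to the index $n^*=\min\{n\ge0:s+\Xi_n>t\}$, we find that for all $s\le\infty$
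\[
G(s)\le\bigl(\tfrac14+c^2\bigr)\E\rho^{n^*}=\bigl(\tfrac14+c^2\bigr)\Prob(s+\Xi_\nu>t).
\]
Substitution in (\ref{diff}) completes the proof of the next theorem.

\begin{theorem}\label{t1}
Let $c>0$. The chain is weakly ergodic if and only if $\Prob_{s,i}(\tau_s<\infty)=1$ for all $s$ and $i$. In any case, for ${\bf p}(0)={\bf e}_0$, any ${\bf p}^*(0)$ and any $t\ge0$,
\[
\|{\bf p}^*(t)-{\bf p}(t)\|\le\Bigl(2+\frac1{2c^2}\Bigr)\Prob(\tau^*+\xi_1+\dots+\xi_\nu>t).
\]
\end{theorem}

Since $\Prob(\Xi_n>t)\le n\,\alpha(t/n)$, the right-hand side is $O(t^{-\gamma})$ whenever $\alpha(t)$ and $\Prob(\tau^*>t)$ are. Bounds by geometric sums are familiar from the coupling of inhomogeneous regenerative processes \cite[Chapter~10]{thor}. In the present form the cycle lengths need not have a common integrable stochastic majorant.

\section{Truncation bounds}

Let $X_N(t)$ be the chain on $\X_N$ in which every jump of $X$ out of $\X_N$ is replaced by a jump to the origin. Its intensity matrix $Q_N=A_N^T$ has the entries $q_{ij}$ for $0\le i\le N$, $1\le j\le N$, and its column $0$ makes the row sums zero. Denote its distribution by ${\bf y}(t)$. Let ${\bf p}(0)={\bf y}(0)$ be any distribution on $\X_N$, and put
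\[
\varepsilon_N=\sup_{t\ge0}\|{\bf p}(t)-{\bf y}(t)\|,\qquad
c_N=\inf_{t\ge0}\Prob\bigl(X_N(t)=0\mid X_N(0)=0\bigr).
\]

We give $X$ a \emph{mark} when it leaves $\X_N$, and remove the mark at its next visit to the origin. Put
\[
\delta_N(t)=\Prob(X\text{ is marked at time }t),\qquad \Delta_N=\sup_{t\ge0}\delta_N(t).
\]
Write ${\bf p}={\bf u}+{\bf d}$, where $u_j$ and $d_j$ are the probabilities of being at $j$ without and with the mark. Thus ${\bf u}$ is supported on $\X_N$, $u_0=p_0$ and $\|{\bf d}\|=\delta_N$. An unmarked state $j\ge1$ can be entered only from unmarked states, so
\begin{equation}\label{u}
u_j'=\sum_{i=0}^Nu_iq_{ij},\qquad 1\le j\le N .
\end{equation}
The vector ${\bf y}$ satisfies the same $N$ equations.

The coordinates of ${\bf w}={\bf u}+\delta_N{\bf e}_0-{\bf y}$ sum to zero, and
\begin{equation}\label{w}
{\bf w}'=A_N{\bf w}-\delta_NA_N{\bf e}_0,\qquad {\bf w}(0)=0 .
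\end{equation}
Indeed, coordinates $1,\dots,N$ of this equation follow from (\ref{u}), and coordinate $0$ follows because both sides have sum zero.

Define $h$ by (\ref{h}) \emph{for the chain $X_N$}, so that $h'=-Q_Nh$. By (\ref{w}),
$\langle h,{\bf w}\rangle'=-\delta_N(Q_Nh)_0=\delta_Nh_0'$. Integration gives the exact formula
\begin{equation}\label{id}
\langle f,{\bf u}(t)-{\bf y}(t)\rangle=-\delta_N(t)f_0+\int_0^t\delta_N(s)h_0'(s)\,ds .
\end{equation}

Assume $c_N>0$, let $0\le f\le1$ on $\X$, and put $m=h_0(0)$. We have $\langle f,{\bf d}(t)\rangle\le\delta_N(t)$ and
\begin{equation}\label{plus}
\int_0^t(h_0')^+ds=\frac12\Bigl(\int_0^t|h_0'|\,ds+f_0-m\Bigr).
\end{equation}
Hence (\ref{id}) and Lemma~\ref{l1}, applied to $X_N$, give
\begin{align*}
\langle f,{\bf p}(t)-{\bf y}(t)\rangle
&\le\Delta_N\Bigl(1-f_0+\frac{m(1-m)}{2c_N^2}+\frac{f_0-m}2\Bigr)\\
&\le\Delta_N\Bigl(1+\frac{m(1-c_N^2-m)}{2c_N^2}\Bigr)
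\le\Delta_N\Bigl(1+\frac{(1-c_N^2)^2}{8c_N^2}\Bigr).
\end{align*}
The last expression equals $\frac12\kappa(c_N)\Delta_N$. By (\ref{dual}) this is the upper bound in (\ref{main}).

For the lower bound, regard (\ref{u}) as a system for coordinates $1,\dots,N$ driven by coordinate $0$. Its Cauchy matrix is non-negative. So there is a kernel $\ell(s,t)\ge0$ such that
\[
\sum_{j=0}^Nz_j(t)=z_0(t)+\int_0^tz_0(s)\ell(s,t)\,ds
\]
for every solution ${\bf z}$ with $z_1(0)=\dots=z_N(0)=0$. Taking for ${\bf z}$ the distribution of $X_N$ started at the origin, we get $1\ge c_N\bigl(1+\int_0^t\ell(s,t)\,ds\bigr)$. Now take ${\bf z}={\bf y}-{\bf u}$. Its coordinates sum to $\delta_N(t)$, and $z_0=y_0-p_0\le\varepsilon_N/2$. Thus $\delta_N(t)\le\varepsilon_N/(2c_N)$. Both arguments use only times up to $t$, and we have obtained the main result.

\begin{theorem}\label{t2}
Let $X$ and $X_N$ have the same initial distribution on $\X_N$, and let $c_N>0$. Then
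\[
2c_N\Delta_N\le\sup_{t\ge0}\|{\bf p}(t)-{\bf y}(t)\|\le\Bigl(2+\frac14\Bigl(\frac1{c_N}-c_N\Bigr)^2\Bigr)\Delta_N .
\]
The same holds if all suprema and infima are taken over an interval $[0,T]$.
\end{theorem}

Consider next any other truncation $\tilde X_N$, in which the jumps out of $\X_N$ are redirected to states of $\X_N$ by a rule that may depend on the time and the current state. Suppression of a jump, as in \cite{src}, is redirection to the current state. Mark $\tilde X_N$ at each redirected jump that does not end at the origin, and remove the mark at the origin. Let $\tilde{\bf y}(t)$ be its distribution and $\tilde\Delta_N$ the supremum of the probability of being marked. The unmarked probabilities again satisfy (\ref{u}), and the proof of Theorem~\ref{t2} used no other equation. So the theorem applies to the pair $\tilde X_N$, $X_N$, and the triangle inequality gives the following.

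\begin{corollary}\label{c1}
If $c_N>0$ and the initial distributions coincide, then
\[
2c_N\tilde\Delta_N-\varepsilon_N\le\sup_{t\ge0}\|{\bf p}(t)-\tilde{\bf y}(t)\|\le\kappa(c_N)\tilde\Delta_N+\varepsilon_N .
\]
In particular, if $\varepsilon_N\to0$ and $\liminf c_N>0$, then the truncations $\tilde X_N$ converge uniformly in time if and only if $\tilde\Delta_N\to0$.
\end{corollary}

We turn to the limit $N\to\infty$. For the rest of this section $X(0)=0$.

Suppose that $c>0$ and $\kappa(c/2)\Delta_N<c$. Then $c_N\ge c/2$. Otherwise let $T$ be the first time at which $y_0(T)=c/2$. Theorem~\ref{t2} on $[0,T]$ gives $p_0(T)-y_0(T)\le\frac12\kappa(c/2)\Delta_N<c/2$, which contradicts $p_0(T)\ge c$. Since $\kappa$ decreases on $(0,1]$ and $|c_N-c|\le\varepsilon_N/2$, we conclude that
\begin{equation}\label{boot}
c>0\ \text{ and }\ \Delta_N\to0\quad\Longrightarrow\quad \varepsilon_N\asymp\Delta_N\ \text{ and }\ c_N\to c .
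\end{equation}

The quantity $\Delta_N$ can be estimated from single excursions. For a chain started at time $s$ let $\sigma_N$ be the first time it is outside $\X_N$, and put
\[
k_N(s,t)=\sum_{j\ge1}q_{0j}(s)\,\Prob_{s,j}(\sigma_N\le t<\tau_s),\qquad
D_N=\sup_{t\ge0}\int_0^tk_N(s,t)\,ds .
\]
Decomposition over the last exit from the origin gives $\delta_N(t)=\int_0^tp_0(s)k_N(s,t)\,ds$. Hence
\begin{equation}\label{D}
cD_N\le\Delta_N\le D_N .
\end{equation}

We say that the origin is \emph{uniformly accessible} if for each state $i$ there is $T_i$ with
\begin{equation}\label{A}
\inf_{s\ge0}p_{i0}(s,s+T_i)>0 .
\end{equation}
No uniformity in $i$ is required. The chain is \emph{tight} if $\sup_t\Prob(X(t)>K)\to0$ as $K\to\infty$.

Assume both properties. Fix $\eta\in(0,1)$ and choose $K$ with $\Prob(X(t)>K)\le\eta$ for all $t$. Let $T=\max_{i\le K}T_i$. The chain stays in place for a time $x$ with probability at least $e^{-Lx}$. So there is $\omega\in(0,1)$ with $p_{i0}(s,s+T)\ge\omega$ for all $s$ and all $i\le K$. It follows that $p_0(t)\ge(1-\eta)\omega$ for $t\ge T$, while $p_0(t)\ge e^{-LT}$ for $t\le T$. Thus $c>0$.

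Next, the numbers $x_n=\Prob(\tau_s>s+nT)$ satisfy $x_{n+1}\le x_n-\omega(x_n-\eta)$. So $x_n\le\eta+(1-\omega)^n$ uniformly in $s$. As $\eta$ is arbitrary, $\alpha(x)\to0$ as $x\to\infty$.

If $X$ is marked at time $t$, then during $[(t-x)^+,t]$ it has either avoided the origin or been outside $\X_N$. From its first moment outside $\X_N$ in this interval, it stays in place until $t$ with probability at least $e^{-Lx}$. Therefore
\[
\delta_N(t)\le\alpha(x)+e^{Lx}\,\Prob(X(t)>N).
\]
Letting $N\to\infty$ and then $x\to\infty$, we get $\Delta_N\to0$. By (\ref{boot}) and (\ref{D}), $\varepsilon_N\asymp D_N\to0$.

Conversely, $\Prob(X(t)>N)$ is at most $\varepsilon_N/2$ and at most $\Delta_N\le D_N$. This establishes the criterion.

\begin{theorem}\label{t3}
Let $X(0)=0$ and let the origin be uniformly accessible. The following are equivalent:
\begin{itemize}
\item[(a)] the chain is tight;
\item[(b)] the truncations $X_N$ converge uniformly in time, that is, $\varepsilon_N\to0$;
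\item[(c)] $D_N\to0$.
\end{itemize}
If they hold, then $c_N\to c>0$, $\alpha(x)\to0$ as $x\to\infty$, and $\varepsilon_N\asymp\Delta_N\asymp D_N$.
\end{theorem}

Let $E(t,0)$ and $E_N(t,0)$ be the means of $X(t)$ and $X_N(t)$, and put $M_N(t)=\sum_jjd_j(t)$. If $c_N>0$, then (\ref{id}) with $f={\bf e}_j$ and Lemma~\ref{l1} give the relative bound
\[
|u_j(t)-y_j(t)|\le c_N^{-2}\Delta_N\,y_j(t),\qquad 1\le j\le N .
\]
Multiplying by $j$ and summing, we obtain $(1-c_N^{-2}\Delta_N)E_N(t,0)\le E(t,0)$ and, when $E(t,0)$ is finite,
\begin{equation}\label{mean}
|E(t,0)-E_N(t,0)-M_N(t)|\le c_N^{-2}\Delta_N\,E_N(t,0).
\end{equation}
Assume (\ref{A}) and $\sup_tE(t,0)<\infty$. The chain is then tight, so the right-hand side of (\ref{mean}) tends to zero uniformly in $t$. Moreover, for every $K$,
\[
\sum_{j>N}jp_j(t)\le M_N(t)\le K\Delta_N+\sum_{j>K}jp_j(t).
\]
So $\sup_tM_N(t)\to0$ exactly when the variables $X(t)$ are uniformly integrable. Each of the two properties in the next corollary implies $\sup_tE(t,0)<\infty$, and the corollary follows.

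\begin{corollary}\label{c2}
Let $X(0)=0$ and let the origin be uniformly accessible. Then $\sup_t|E(t,0)-E_N(t,0)|\to0$ if and only if the family $\{X(t),\ t\ge0\}$ is uniformly integrable.
\end{corollary}

Finally, let the intensities be $1$-periodic. Then (\ref{A}) holds as soon as the origin can be reached from every state, since the chain can wait for the start of the next period. Put
\[
Z_N=\int_0^1\!\int_s^\infty k_N(s,t)\,dt\,ds,\qquad\text{so that}\qquad
Z_0=\int_0^1\sum_{j\ge1}q_{0j}(s)\,\E_{s,j}(\tau_s-s)\,ds .
\]
The number $Z_N$ is given by the same expression as $Z_0$, with the length of the excursion replaced by its marked time.

Extend the intensities periodically to negative times. The function $F(t)=\int_{-\infty}^tk_N(s,t)\,ds$ is periodic, its supremum is $D_N$, and its mean is $Z_N$. Also $F(t+x)\ge e^{-Lx}F(t)$ for $x\ge0$. Hence
\begin{equation}\label{Z}
Z_N\le D_N\le e^LZ_N .
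\end{equation}
If $Z_0<\infty$, then $Z_N\to0$ by dominated convergence. If the chain is tight and (\ref{A}) holds, then $Z_0\le D_0\le1/c<\infty$ by (\ref{D}). Theorem~\ref{t3} now takes the following form.

\begin{corollary}\label{c3}
Let $X(0)=0$, let the intensities be $1$-periodic, and let the origin be reachable from every state. Then $\varepsilon_N\to0$ if and only if $Z_0<\infty$. In this case $\varepsilon_N\asymp Z_N$.
\end{corollary}

\section{Examples}

All processes in this section belong to the class $\mathcal B$. Intensities that are not mentioned are zero.

\subsection{Case when the bounds are approached}

Fix $c_*\in(0,1)$. We construct processes with $c_N=c_*$ for which $\varepsilon_N/\Delta_N$ is close to either constant of Theorem~\ref{t2}.

\medskip
\noindent{\bf Example 1.}
Let $N=1$, $r_1=1-c_*$, $\beta_1=c_*$, $r_2=1$ and $\mu_2=M$. Then $c_N=c_*$. Start from the distribution $(c_*,1-c_*)$, which is stationary for $X_N$.

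We have $p_2\le1/M$. The function $z=c_*-p_0$ solves $z'=-2z+c_*(1+p_2)$ with $z(0)=0$, so $0\le z\le c_*(1+1/M)/2$. Also $\|{\bf p}-{\bf y}\|=2\max(z,p_2)$. On the other hand,
\[
\delta_N'\ge p_0-c_*\delta_N\ge c_*\Bigl(\frac{1-1/M}2-\delta_N\Bigr),
\]
whence $\Delta_N\ge(1-1/M)/2$. Thus $\limsup_{M\to\infty}\varepsilon_N/\Delta_N\le2c_*$.

\medskip
\noindent{\bf Example 2.}
This process starts at the origin and has only transitions from and to the origin. We first build a chain $X_N$ for which Lemma~\ref{l1} is almost an equality. We then add a state $N+1$ that is occupied mainly while $h_0$ increases.

Put $a=(1-c_*)/N$ and $\pi=(c_*,a,\dots,a)^T$. On an initial interval of length $\ln(1/c_*)$ let $r_1=\dots=r_N=1/N$. This takes ${\bf e}_0$ to $\pi$. Then come finitely many \emph{exchanges}, ending at a time $T$. During an exchange with the state $i$ we have $r_i=1/c_*$ and $\beta_i=1/a$, which preserves $\pi$. After $T$ all $\beta_i$ equal $1$. Thus $c_N=c_*$.

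Let $f$ be the indicator of $\{1,\dots,k\}$ and define $h$ for $X_N$ with terminal time $T$. Then $f_0=0$ and $m=ka$. Since $(1-c_*^2)/2<1-c_*$, we can choose $k=k(N)$ so that $m\to(1-c_*^2)/2$ as $N\to\infty$.

In backward time an exchange with $i$ moves $h_0$ and $h_i$ towards $(c_*h_0+ah_i)/(c_*+a)$ and leaves the other coordinates unchanged. Consider first \emph{complete} exchanges, which replace both numbers by this average. Put $\Gamma(h)=\sum_{j<l}\pi_j\pi_l|h_j-h_l|$, so that $\Gamma(f)=m(1-m)$.

Suppose that no coordinate lies strictly between $h_0$ and $h_i$. Then a complete exchange preserves $c_*|h_0-h_l|+a|h_i-h_l|$ for every $l\ne0,i$. Hence $\Gamma$ drops by exactly $c_*a|h_0-h_i|$, while $h_0$ moves by $a|h_0-h_i|/(c_*+a)$. The drop of $\Gamma$ is therefore $c_*(c_*+a)$ times the distance travelled by $h_0$.

An \emph{upward sweep} is the following procedure: as long as some coordinate exceeds $h_0$, make a complete exchange with a smallest such coordinate. Each step reduces the number of these coordinates by one, so the sweep ends, and then $h_0$ is maximal. Downward sweeps are defined symmetrically. Start from $h=f$, where $h_0$ is minimal, and alternate upward and downward sweeps.

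Let $R=\max h-\min h$ at the beginning of a sweep. At that moment $h_0$ is at one extreme, and the last exchange of the sweep is with a coordinate at the other extreme. So $h_0$ travels at least $aR/(c_*+a)$ during the sweep. Its total travel is finite because $\Gamma\ge0$. Hence $R\to0$ and $\Gamma\to0$, and the total travel equals $m(1-m)/(c_*(c_*+a))$.

Take sufficiently many of these steps, arrange them in reverse order of time, and replace each by an exchange of long finite duration. By continuity we can achieve
\[
\int_0^T|h_0'|\,ds\ge\frac{m(1-m)}{c_*(c_*+a)}-\frac1N .
\]
Choose a continuous piecewise linear function $\varphi$ with $\varphi(0)=0$, $0<\varphi\le1$ on $(0,T]$, $\varphi(T)=1$ and $\int_0^T\varphi h_0'\,ds\ge\int_0^T(h_0')^+ds-1/N$. By (\ref{plus}), as $N\to\infty$,
\begin{equation}\label{phi}
1+\int_0^T\varphi h_0'\,ds\ge1+\frac{(1-c_*^2)^2}{8c_*^2}-o(1)=\frac{\kappa(c_*)}2-o(1).
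\end{equation}

Now prescribe $\delta_N=c_*^2\varphi/4$ on $[0,T]$. Define ${\bf w}$ by (\ref{w}) and put ${\bf u}={\bf y}+{\bf w}-\delta_N{\bf e}_0$. Then ${\bf u}'=A_N{\bf u}-\delta_N'{\bf e}_0$. Formula (\ref{id}) holds, since it follows from (\ref{w}) alone. Applying it to ${\bf e}_0$ in place of $f$ and using Lemma~\ref{l1}, we get $u_0\ge y_0-c_*^2/4-y_0/4\ge c_*/2$. So the functions
\[
r_{N+1}=(\delta_N')^+/u_0,\qquad \beta_{N+1}=(\delta_N')^-/\delta_N
\]
are bounded on $(0,T]$. Let $X$ be the process with these two additional intensities. The vector $({\bf u},\delta_N)$ solves its forward system and is therefore its distribution. The truncation of $X$ is $X_N$, and $X$ is marked exactly when it is at $N+1$. Hence
\[
\Delta_N=\sup_t\Prob(X(t)>N)=c_*^2/4 .
\]
Put $f_{N+1}=1$. Then (\ref{id}) at $t=T$ and (\ref{phi}) give $\varepsilon_N\ge(\kappa(c_*)-o(1))\Delta_N$.

Finally, replace $\beta_{N+1}$ by a large constant. This gives a second process with the same truncation and with $\Delta_N$ as small as we please. By Theorem~\ref{t2} its distribution is uniformly as close to ${\bf y}$ as we please. Since $\kappa(c_*)c_*^2/4=(1+6c_*^2+c_*^4)/16>1/16$, the two examples prove the following.

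\begin{theorem}\label{t4}
Let $c_*\in(0,1)$. Over all processes of class $\mathcal B$, levels $N$ and initial distributions on $\X_N$ with $c_N=c_*$ and $\Delta_N>0$,
\[
\inf\frac{\varepsilon_N}{\Delta_N}=2c_*,\qquad \sup\frac{\varepsilon_N}{\Delta_N}=\kappa(c_*).
\]
Moreover, for some $N$ there are two processes of class $\mathcal B$, started at the origin and with the same intensities out of the states $0,\dots,N$, such that both satisfy $\sup_t\Prob(X(t)>N)\le c_*^2/4$, while at some time their distributions are more than $1/16$ apart.
\end{theorem}

So no method that uses only the intensities out of $\X_N$ can guarantee a small uniform error from a small tail probability alone. Nor can such a method avoid, in the worst case, a factor of order $c_N^{-2}$ in front of $\Delta_N$.

\subsection{Case when a truncation fails}

From now on $X(0)=0$.

\medskip
\noindent{\bf Example 3.}
Theorem~\ref{t3} is false for the truncation that suppresses jumps. Split the time axis into consecutive intervals $I_1,I_2,\dots$ of length at least $2$. Let $r_1=\lambda_i=\beta_i=1$ for $i\ge1$, except that $\beta_k=0$ on $I_k$.

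From any state at any time, the origin is reached within two units of time with probability bounded away from zero. Hence (\ref{A}) holds and $\alpha(x)\to0$. The chain is tight, because $\Prob(X(t)>n)\le\alpha(x)+x/n$. If the jumps beyond $N$ are suppressed, the state $N$ becomes absorbing during $I_N$. When the intervals are long enough, it has probability at least $1/2$ at the end of $I_N$, for every $N$. So these truncations do not converge uniformly in time, although the truncations $X_N$ do.

\medskip
\noindent{\bf Example 4.}
Condition (\ref{A}) cannot be replaced by weak ergodicity. For $k=1,2,\dots$ take an interval of length $k^2$ on which $r_k=k^{-2}$ and $\mu_i=1$ for $i\ge2$. Follow it by an interval of length $k$ on which all $\beta_i=1$.

The common catastrophes make the chain weakly ergodic. On the $k$-th pair of intervals $\Prob(X(t)\ge2)\le e^{-(k-1)}+1/k$, so the chain is tight. For fixed $N$ we have $y_0(t)\to1$, while $p_0\le e^{-1}$ at the end of the first interval of every pair. Thus $\varepsilon_N\ge2(1-e^{-1})$ for all $N$.

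\subsection{Case when catastrophes have a common part}

Suppose, as in \cite{src}, that $\exp(-\int_s^t\beta_*)\le Me^{-a(t-s)}$ for some $M,a>0$ and all $s\le t$, and that $\sup_t\sum_{i>n}r_i(t)\to0$. Then (\ref{A}) holds and
\[
\Prob(X(t)>2n)\le Me^{-ax}+x\sup_s\sum_{i>n}r_i(s)+\frac{Lx}n\qquad\text{for every }x>0 .
\]
The three terms bound the probabilities that the last $x$ units of time contain no visit to the origin, a mass arrival larger than $n$, or more than $n$ births. So the chain is tight, and $\varepsilon_N\to0$ by Theorem~\ref{t3}. No weighted norm and no restriction on the load are needed.

The constants are also independent of the load. With $r=\sum_ir_i$ we have $y_0'\ge\beta_*(1-y_0)-ry_0$. Hence $r\le B\beta_*$ implies $c_N\ge1/(1+B)$. In the four examples of \cite{src}, $\beta_*=2+\cos2\pi t$ and $r\le1.001(1+\sin2\pi t)$. Since $1+\sin x\le\frac43(2+\cos x)$, we may take $B=1.335$. Then $c_N\ge0.428$, and
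\[
0.85\,\Delta_N\le\varepsilon_N\le2.92\,\Delta_N\qquad\text{for every }N .
\]
This remains true for any other bounded birth and death intensities.

\subsection{Case when catastrophes vanish at infinity}

Consider the $M_t/M_t/S$ queue with
\begin{equation}\label{queue}
\lambda_n=\lambda(t),\quad \mu_n=\min(n,S)\mu(t),\quad \beta_n=\frac{b(t)}n,\quad r_n=g_nr(t).
\end{equation}
Here $(g_n)_{n\ge1}$ is a probability distribution. The functions $\lambda,\mu,b,r$ are bounded, non-negative and $1$-periodic, with positive means $\bar\lambda,\bar\mu,\bar b,\bar r$. Now $\beta_*=0$, so the results of \cite{src} do not apply, but Corollary~\ref{c3} does. Put $v=\bar\lambda-S\bar\mu$. Below, $C$ denotes positive constants that do not depend on $s$, $n$ or $N$.

\emph{Return times.} Start from $n\ge1$ and observe the process for a time $n/(8L)$. The probability of at least $n/2$ services is at most $1/4$. So is the probability of a catastrophe from a state above $n/2$. Hence the process stays above $n/2$ for the whole time with probability at least $1/2$, and
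\begin{equation}\label{low}
\E_{s,n}(\tau_s-s)\ge\frac n{16L}.
\end{equation}

For $n>S$ the space-time generator, on functions that vanish at the origin, is
\[
\mathcal LV=\partial_tV+\lambda\bigl(V(t,n+1)-V(t,n)\bigr)+S\mu\bigl(V(t,n-1)-V(t,n)\bigr)-\frac bnV(t,n).
\]
For real $\gamma$ and $n\ge1$ put
\[
V_\gamma(t,n)=n^\gamma+n^{\gamma-1}\int_0^t\bigl[\gamma(v-\lambda+S\mu)+b-\bar b\bigr]\,ds .
\]
The integral is periodic and hence bounded. By Taylor's formula, uniformly in $t$,
\begin{equation}\label{LV}
\mathcal LV_\gamma=(\gamma v-\bar b)n^{\gamma-1}+O(n^{\gamma-2}).
\end{equation}

Let $v<\bar b$. For a large $K\ge S$ we have $V_1\ge0$ for $n\ge K$ and $\mathcal LV_1\le-(\bar b-v)/2$ for $n>K$. By Dynkin's formula the mean time to enter $\X_K$ from $n$ is at most $Cn$. From a state in $\{1,\dots,K\}$ a catastrophe occurs within unit time with probability at least $e^{-L}\bar b/K$. If the origin has not been reached in that time, the process has moved up by at most the number of births, whose mean is at most $L$. So such an attempt, together with the return to $\X_K$, has bounded mean duration. The mean number of attempts is bounded as well. Therefore
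\begin{equation}\label{up}
\E_{s,n}(\tau_s-s)\le Cn\qquad\text{if } v<\bar b .
\end{equation}
By (\ref{low}) and (\ref{up}), for $v<\bar b$ the condition $Z_0<\infty$ is equivalent to $\sum ng_n<\infty$.

\emph{Overflow probabilities.} Let $v>0$, $\theta=\bar b/v$ and $W_\pm=V_\theta\pm V_{\theta-1/2}$. By (\ref{LV}), $\mathcal LW_\pm=\mp\frac v2n^{\theta-3/2}+O(n^{\theta-2})$. So for a large $K$ we have $\mathcal LW_+\le0\le\mathcal LW_-$ for $n>K$, and $\frac12n^\theta\le W_\pm\le2n^\theta$ for $n\ge K$. For $K<n\le N$ let $P$ be the probability of reaching $N+1$ from $(s,n)$ before entering $\X_K$. Optional stopping gives
\begin{equation}\label{stop}
\tfrac12(N+1)^\theta P\le2n^\theta,\qquad \tfrac12n^\theta\le2(N+1)^\theta P+2K^\theta .
\end{equation}
The second inequality gives $P\ge C^{-1}(n/N)^\theta$ for $n\ge8^{1/\theta}K$. From a smaller positive state the process climbs to this level within unit time with probability bounded away from zero. Thus, for large $N$,
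\begin{equation}\label{hit}
\Prob_{s,n}(\sigma_N<\tau_s)\ge C^{-1}(n/N)^\theta,\qquad 1\le n\le N .
\end{equation}
If $v\ge\bar b$, then $\theta\le1$, and (\ref{low}) and (\ref{hit}) give $Z_N\ge C^{-1}N^{1-\theta}$. This does not tend to zero, so by (\ref{Z}) and Theorem~\ref{t3} the chain is not tight.

If $0<v<\bar b$, then (\ref{hit}) can be reversed, with another constant. By (\ref{stop}), the probability of reaching $N+1$ before $\X_K$ is at most $4(n/N)^\theta$. After the first entry into $\X_K$, the mean number of jumps from $K$ to $K+1$ before $\tau_s$ is bounded, by (\ref{up}). Each of them leads to $N+1$ before $\X_K$ with probability at most $CN^{-\theta}$. Combining this with (\ref{low}) and (\ref{up}) at the time $\sigma_N$, we get $Z_N\asymp R_N$, where
\begin{equation}\label{R}
R_N=N^{1-\theta}\sum_{n\le N}n^\theta g_n+\sum_{n>N}ng_n,\qquad \theta=\frac{\bar b}{\bar\lambda-S\bar\mu}>1 .
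\end{equation}

\emph{Other approximations.} Let $0<v<\bar b$ and $\sum ng_n<\infty$, so that $c>0$. An excursion that enters a state $n>2N$ then spends a mean time of at least $n/(16L)$ above $N$. Apply the last-exit decomposition and the averaging over a period, as in (\ref{D}) and (\ref{Z}), to the time spent above $N$. With (\ref{hit}) at the level $2N$ this gives
\[
\sup_t\Prob(X(t)>N)\ge C^{-1}R_{2N}\ge C^{-1}2^{1-\theta}R_N .
\]
This is a lower bound for the error of every approximation supported on $\X_N$.

If the jumps beyond $N$ are suppressed, then $\mathcal LV_1$ only decreases, because $V_1$ increases in $n$. So (\ref{up}) holds for the suppressed chain, uniformly in $N$. An excursion from $n\le N$ becomes marked with probability $\Prob_{s,n}(\sigma_N<\tau_s)$. The upper bounds in (\ref{D}) and (\ref{Z}) hold for this chain with the same proofs, and they give $\tilde\Delta_N\le CR_N$. Corollaries \ref{c1} and \ref{c3} and Theorem~\ref{t1} now yield our last result.

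\begin{theorem}\label{t5}
For the queue (\ref{queue}) started empty, $\varepsilon_N\to0$ if and only if
\[
\bar\lambda<S\bar\mu+\bar b\qquad\text{and}\qquad\sum_nng_n<\infty .
\]
If these conditions fail, no distributions on $\X_N$ approximate the queue uniformly in time as $N\to\infty$. If they hold, the queue is weakly ergodic. If in addition $\bar\lambda>S\bar\mu$, then $\varepsilon_N\asymp R_N$ with $R_N$ from (\ref{R}). In that case the truncation that suppresses jumps has an error of the same order, and no approximation supported on $\X_N$ has an error of smaller order.
\end{theorem}

\noindent{\bf Example 5.}
Take Example~4 of \cite{src}, where $S=20$, $\mu(t)=1-\sin2\pi t$ and $r_n(t)=(1+\sin2\pi t)/n^{10}$. Keep only the state-dependent part $\beta_n=1/n$ of its catastrophe rate, and let $\lambda(t)=\Lambda(1+\sin2\pi t)$ with $\Lambda>0$. Uniform approximation is possible exactly for $\Lambda<21$, and
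\[
\varepsilon_N\asymp
\begin{cases}
N^{-8},&20<\Lambda<20+\frac19,\\[2pt]
N^{-8}\ln N,&\Lambda=20+\frac19,\\[2pt]
N^{-(21-\Lambda)/(\Lambda-20)},&20+\frac19<\Lambda<21 .
\end{cases}
\]
In the first range the error is governed by large arriving groups, and in the last by the overload.

\section{Conclusion}

For an inhomogeneous chain with bounded intensities and $c_N>0$, the uniform in time error of the truncation with return to the origin is determined, up to optimal constants depending only on $c_N$, by the probability that the current excursion has overflowed. For a chain started at a uniformly accessible origin, tightness is necessary and sufficient for uniform approximation of the distributions, and uniform integrability is necessary and sufficient for that of the means.

The bounds are informative when some fixed state, which may be chosen as the origin, keeps a probability that is not too small. Theorem~\ref{t4} shows that their dependence on this probability cannot be improved in general. In large systems whose distribution moves with time there may be no such state. It remains open whether a two-sided bound of the same kind holds with a moving set of states in place of the origin.

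\end{document}
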